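\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}_{MGSSP}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}
\title{The Jordan forms of real saddle point matrices with positive definite (1,1) block and of their shift-splitting preconditioned matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
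\maketitle

\begin{abstract}
For real saddle point matrices with a zero (2,2) block and a positive definite, not necessarily symmetric, (1,1) block of order $m$, we determine all the Jordan forms that occur. This gives all Jordan forms of the modified generalized shift-splitting (MGSSP) preconditioned matrix, for nonsingular and singular problems and for every choice of its two parameters. The answer is not purely combinatorial. A positive eigenvalue of the saddle point matrix with $m-d$ independent eigenvectors limits the number of long Jordan blocks. It also forces the arguments of the nonreal eigenvalues to be the weights in a sum of orthogonal projectors on $\C^d$, of prescribed ranks, whose norm is less than $\pi/2$. In the nonsingular case, these conditions and the location of the spectrum in the open right half-plane are also sufficient. For a symmetric (1,1) block they are replaced by a condition on the Jordan blocks of odd order. The case of a square constraint block solves the inverse Jordan form problem for real damped systems, with or without gyroscopic forces, whose mass, damping and stiffness matrices are positive definite.
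\end{abstract}

\section{Introduction}

Incompressible flow, constrained optimization and network models lead to saddle point problems
\begin{equation}
\A u=\begin{pmatrix}A&B\\-B^{T}&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=b, \tag{1}
\end{equation}
where $A\in\R^{m\times m}$, $B\in\R^{m\times n}$ and $n\le m$; see \cite{BGL}. We always assume that $A$ is positive definite, which means that $x^TAx>0$ for all real $x\ne0$. Symmetry of $A$ is allowed but not required. The matrix $\A$ is nonsingular exactly when $B$ has full column rank.

Cao et al.\ \cite{CDN} introduced the shift-splitting preconditioner for (1). A second parameter was added in \cite{CLY,CM}, and a modified splitting was given by Huang and Su \cite{HS}. Huang, Wang, Xu and Cui \cite{HWXC} combined these ideas in the modified generalized shift-splitting (MGSSP) preconditioner
\begin{equation}
\PP=\begin{pmatrix}\alpha I+2A&2B\\-2B^{T}&\beta I\end{pmatrix},\qquad \alpha\ge0,\ \beta>0, \tag{2}
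\end{equation}
and enclosed the eigenvalues of $\PP^{-1}\A$. Since eigenvalues alone do not determine the behavior of GMRES \cite{GPS}, they also studied the eigenvectors. Their result \cite[Theorem 5.2]{HWXC} gives the form of the eigenvectors, but leaves their number as an unspecified integer. The underlying question is which eigenvalues, numbers of eigenvectors and lengths of Jordan chains can occur together.

For symmetric $A$, conditions under which $\A$ is diagonalizable with real spectrum were given in \cite{BS,LP,LR}. For $m=n$, the question is the inverse problem for the quadratic $z^2I-zA+BB^T$. If no symmetry or definiteness is imposed, the only restriction on a monic quadratic is that geometric multiplicities are at most $m$ \cite{GLR,Ros}. Lancaster and Zaballa \cite{LZ} studied real symmetric quadratics under definiteness constraints, mainly for semisimple eigenvalues. The closest work in method is that of Horn and Steinberg \cite{HoS}, Ballantine and Johnson \cite{BJ}, and Furtado and Johnson \cite{FJ}. They describe by majorization the arguments of the eigenvalues of complex matrices congruent to a given sectorial matrix.

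In this paper we answer the question for the whole class (1). Let $B$ have full column rank, let $w_k(\mu)$ be the number of Jordan blocks of order at least $k$ for the eigenvalue $\mu$ of $\A$, and let $\lambda$ be a real eigenvalue with $w_1(\lambda)=m-d$. We show that $w_3(\lambda)\le d$, that $w_2(\mu)\le d$ for real $\mu\ne\lambda$, and that there are orthogonal projectors $\Pi_{\mu,k}$ on $\C^d$ with
\[
\rank\Pi_{\mu,k}=w_k(\mu),\qquad \sum_{\Im\mu>0}\ \sum_{k\ge1}(\arg\mu)\,\Pi_{\mu,k}\prec\frac{\pi}{2}I .
\]
Thus a large eigenspace of one real eigenvalue pushes the other eigenvalues towards the real axis. Conversely, every real matrix of order $m+n$ which has its spectrum in the open right half-plane, and meets these conditions at each real eigenvalue, is similar to such an $\A$. The last condition is an instance of Horn's problem on sums of Hermitian matrices \cite{Kly,KT}.

Section 2 formulates the conditions and collects some tools. Their necessity is proved in Section 3. Section 4 proves their sufficiency, which yields the main result (Theorem 4.1), and also treats symmetric $A$. Section 5 transfers the result to the MGSSP preconditioned matrix, including singular problems. Examples and conclusions follow in Sections 6 and 7.

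For a square matrix $X$ we write $\Re X=(X+X^*)/2$ and $\Im X=(X-X^*)/(2i)$, and $\rho(X)$ is its spectral radius. For real $X$, the symmetric and skew-symmetric parts are $H(X)$ and $S(X)$. The symbols $\prec$ and $\preceq$ refer to the order of Hermitian matrices, and SPD means real symmetric positive definite. The Weyr numbers of a matrix $M$ are $w_k(\mu)=\dim\ker(M-\mu I)^k-\dim\ker(M-\mu I)^{k-1}$, with kernels taken over $\C$.

\section{Saddle point matrices and the conditions on their Jordan forms}

Let $0\le n\le m$. We call a real matrix $M$ of order $m+n$ \emph{$(m,n)$-realizable} if it is similar to a matrix $\A$ in (1) with $A$ positive definite and $\rank B=n$.

\begin{defn}
A finite list of pairs $(\theta_j,w_j)$, with $0<\theta_j<\pi/2$ and integers $w_j\ge1$, \emph{fits in dimension $d$} if there are orthogonal projectors $\Pi_j$ on $\C^d$ such that
\begin{equation}
\rank\Pi_j=w_j,\qquad \sum_j\theta_j\Pi_j\prec\frac{\pi}{2}I. \tag{3}
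\end{equation}
The empty list fits in every dimension $d\ge0$.
\end{defn}

\begin{defn}
Let $M$ be real with spectrum in the open right half-plane. Its \emph{angle list} has one pair $(\arg\mu,w_k(\mu))$ for each eigenvalue $\mu$ with $\Im\mu>0$ and each $k$ with $w_k(\mu)>0$. We call $M$ \emph{$m$-admissible} if the following hold for every real eigenvalue $\lambda$, with $d=m-w_1(\lambda)$:
\begin{itemize}
\item[(C1)] $w_3(\lambda)\le d$, and $w_2(\mu)\le d$ for all real $\mu\ne\lambda$;
\item[(C2)] the angle list of $M$ fits in dimension $d$.
\end{itemize}
\end{defn}

The number of nonreal eigenvalues of $M$, counted with algebraic multiplicity, will be denoted by $2s$. Thus $s=\sum_jw_j$ for the angle list. This list fits in every dimension $d\ge s$, since the projectors can then have orthogonal ranges.

It is convenient to describe the matrices (1) without coordinates. A real matrix $\Phi$ is a \emph{saddle form} if it is nonsingular, $H(\Phi)\succeq0$, and $x^T\Phi y=0$ for all $x,y\in\ker H(\Phi)$. Its \emph{defect} is $\dim\ker H(\Phi)$. Both notions are invariant under congruence. A nonsingular compression of a saddle form to a subspace is again a saddle form.

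\begin{lem}
(i) A matrix $M$ of order $m+n$ is $(m,n)$-realizable if and only if it is similar to $P\Phi$, where $P$ is SPD and $\Phi$ is a saddle form of defect $n$.

(ii) If $M$ is $(m,n)$-realizable and $n\ge1$, then $M$ is $(m+1,n-1)$-realizable.
\end{lem}
\begin{proof}
(i) A nonsingular matrix (1) is a saddle form of defect $n$. Conversely, $P\Phi$ is similar to the saddle form $P^{1/2}\Phi P^{1/2}$. This has the shape (1) in an orthonormal basis whose last $n$ vectors span the kernel of its symmetric part.

(ii) By the singular value decomposition we may take $M=\A$ with $B$ diagonal and $B_{nn}=\sigma>0$. Let $G=I+t(e_ne_{m+n}^T+e_{m+n}e_n^T)$. The rows and columns $m+1,\dots,m+n-1$ of $G\A$ are those of $\A$. On the remaining indices, $H(G\A)$ equals
\[
\begin{pmatrix}H(A)+O(t)&O(t)\\O(t)&t\sigma\end{pmatrix},
\]
which is positive definite for small $t>0$. Hence $G\A$ is a saddle form of defect $n-1$, and (i) applies with $P=G^{-1}$.
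\end{proof}

We shall often triangularize a real or complex form $\Phi$ along a flag $E_1\subset\dots\subset E_q$ of subspaces on which it is nonsingular, with $E_0=\{0\}$ and $E_q$ the whole space. In a basis whose $j$th group spans $\{y\in E_j:y^*\Phi E_{j-1}=0\}$, the form is block upper triangular. This basis is obtained by block Gaussian elimination, so it can be chosen to vary continuously under small changes of $\Phi$ and of the flag.

\begin{lem}
(i) \emph{\cite{Ger}} Let the real matrices $M_0$ and $M$ have the same characteristic polynomial, and let $\dim\ker(M_0-\mu I)^k\ge\dim\ker(M-\mu I)^k$ for all $\mu$ and $k$. Then $M_0$ is a limit of real matrices similar to $M$.

(ii) \emph{\cite{Tho}} A perturbation of rank at most $d$ changes each Weyr number by at most $d$.

(iii) \emph{\cite{Rado}} Given finitely many sets of vectors, one can choose a vector from each so that the chosen vectors are linearly independent, provided that the union of any $k$ of the sets spans at least $k$ dimensions.
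\end{lem}

Part (i) is usually stated for nilpotent matrices. The form above follows by applying it over $\R$ to each real eigenvalue, and over $\C$ to one eigenvalue of each conjugate pair. The next lemma is also known, part (i) being a case of Rosenbrock's theorem \cite{Ros}. We include a short proof.

\begin{lem}
(i) Let $T\in\R^{N\times N}$ and $N/2\le p\le N$. If all eigenspaces of $T$ have dimension at most $p$, then $E+TE=\R^N$ for an open dense set of $p$-dimensional subspaces $E$.

(ii) Let $M$ be block upper triangular. Suppose that the diagonal blocks having the eigenvalue $\mu$ are consecutive, number them $M_{11},\dots,M_{tt}$, and let $\mu$ be semisimple in each. If
\begin{equation}
M_{j,j+1}z\notin\ran(M_{jj}-\mu I)\quad\text{for all } 0\ne z\in\ker(M_{j+1,j+1}-\mu I),\ \ j<t, \tag{4}
\end{equation}
then $w_j(\mu)=\dim\ker(M_{jj}-\mu I)$ for $j\le t$, and $w_{t+1}(\mu)=0$.
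\end{lem}
\begin{proof}
(i) Failure of the equality is an algebraic condition on $E$, so one subspace $E$ suffices. The set of $T$ having such an $E$ is open and invariant under similarity and nonzero scaling. It contains the direct sum of $N-p$ nilpotent Jordan blocks of order two and a zero matrix of order $2p-N$. By Lemma 2.2(i), it contains every nilpotent matrix with at most $p$ Jordan blocks. The given $T$ is similar to a direct sum of at most $p$ companion matrices. The corresponding companion matrices for $\varepsilon T$ tend to nilpotent Jordan blocks as $\varepsilon\to0$. Hence the set contains $T$.

(ii) The triangular form induces a filtration $F_1\subset\dots\subset F_t$ of the generalized eigenspace of $\mu$, with $F_j/F_{j-1}\cong\ker(M_{jj}-\mu I)$ and $F_0=\{0\}$. The matrix $M-\mu I$ maps $F_j$ into $F_{j-1}$. By (4), the induced maps $F_{j+1}/F_j\to F_j/F_{j-1}$ are injective. Therefore $\ker(M-\mu I)^j=F_j$.
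\end{proof}

\section{Necessity of the conditions for nonsingular saddle point matrices}

Let $a(X)$ denote the sum of the principal arguments of the eigenvalues of $X$. We need two estimates of the type found in \cite{BJ,FJ,HoS}.

\begin{lem}
Let $X$ be a nonsingular complex matrix and let $f\ge1$.

(i) Suppose that $\Re X\succeq0$, that $\Re(x^*Xx)=0$ implies $x^*Xx=0$, and that $\Im X$ has at most $f$ positive eigenvalues. Then $a(X)<f\pi/2$.

(ii) Suppose that $\Im X\succeq0$, that the eigenvalues of $X$ lie in the open upper half-plane, and that $\Re X$ is negative semidefinite on a subspace of dimension $f$. Then $a(X)\ge f\pi/2$.
\end{lem}
\begin{proof}
If $\Re X\succ0$ and $t_k$ are the eigenvalues of $(\Re X)^{-1}\Im X$, then
\begin{equation}
a(X)=\sum_k\arctan t_k. \tag{5}
\end{equation}
Indeed, $\det X=\det(\Re X)\prod_k(1+it_k)$, so the two sides agree modulo $2\pi$. Both are continuous on the convex set $\Re X\succ0$ and vanish at $I$.

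(i) If $\Re X\succ0$, the claim follows from (5). Otherwise take $0\ne x\in\ker\Re X$. Then $x^*(\Im X)x=0$ and $(\Im X)x\ne0$, so $\Im X$ has a negative eigenvalue. Apply (5) to $X+\varepsilon I$ with $0<\varepsilon\le1$. At most $f$ of the $t_k$ are positive, and the smallest is at most $-c$, with $c>0$ independent of $\varepsilon$. Hence $a(X)\le f\pi/2-\arctan c$.

(ii) Formula (5) for $\varepsilon I-iX$ gives $a(X+i\varepsilon I)=\sum_k(\pi/2+\arctan t_k)$, where at least $f$ of the $t_k$ are nonnegative. Let $\varepsilon\to0$.
\end{proof}

The next lemma connects projectors with triangular matrices. The equivalence of (3) and (6) is a form of the stability criteria in \cite{BCCT,Kly}, and the last assertion is a multiplicative counterpart in the spirit of \cite{AW}. A single separation argument proves both.

\begin{lem}
Let $d\ge1$. A list $(\theta_j,w_j)$, $1\le j\le q$, fits in dimension $d$ if and only if there are subspaces $V_j\subseteq\C^d$ with $\dim V_j=w_j$ and
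\begin{equation}
\sum_{j=1}^q\theta_j\dim(F\cap V_j)<\frac{\pi}{2}\dim F\quad\text{for every subspace }\{0\}\ne F\subseteq\C^d. \tag{6}
\end{equation}
In that case there is a block upper triangular matrix $X$, with diagonal blocks $e^{i\theta_j}I_{w_j}$, such that $\Re X\succ0$, $\Im X\succeq0$ and $\rank\Im X\le d$.
\end{lem}
\begin{proof}
If (3) holds, put $V_j=\ran\Pi_j$. Compressing (3) to $F$ and taking traces gives (6).

Now assume (6). For a Hermitian matrix $\Lambda$ of order $q$ and a Hermitian $G\succ0$ of order $d$, consider the form
\[
Q_G(v)=\sum_{j,k}\Lambda_{jk}\,v_j^*Gv_k,\qquad v=(v_1,\dots,v_q)\in V_1\times\dots\times V_q .
\]
Suppose that no $Q_G$ is positive definite. The forms $Q_G$ make up a convex cone, which can then be separated from the open cone of positive definite forms. Hence there are vectors $v^{(1)},\dots,v^{(l)}$, not all zero, such that $\sum_rQ_G(v^{(r)})\le0$ for all $G\succ0$. In terms of the $d\times l$ matrices $Z_j=(v_j^{(1)},\dots,v_j^{(l)})$, this says that
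\[
\sum_{j,k}\Lambda_{jk}Z_kZ_j^*\preceq0 .
\]
Put $F=\sum_j\ran Z_j$, $f=\dim F\ge1$ and $U_j=\ran Z_j^*\subseteq\C^l$. The map $x\mapsto(Z_1^*x,\dots,Z_q^*x)$ is injective on $F$. Consequently
\begin{equation}
\sum_{j,k}\Lambda_{kj}\,u_j^*u_k\le0\quad\text{on an $f$-dimensional subspace of }U_1\times\dots\times U_q. \tag{7}
\end{equation}
Since $\dim U_j=\rank Z_j\le\dim(F\cap V_j)$, condition (6) gives
\begin{equation}
\sum_j\theta_j\dim U_j<f\pi/2. \tag{8}
\end{equation}
We show that (7) and (8) are incompatible for two choices of $\Lambda$.

First let $\Lambda_{jk}=\frac{\pi}{2}\delta_{jk}-\sqrt{\theta_j\theta_k}$. By (7), the nonnegative form $\|\sum_j\sqrt{\theta_j}u_j\|^2$ has at least $f$ eigenvalues that are at least $\pi/2$. Its trace is $\sum_j\theta_j\dim U_j$, which contradicts (8). So some $Q_G$ is positive definite, and after replacing $V_j$ by $G^{1/2}V_j$ we may take $G=I$. The map $Lv=\sum_j\sqrt{\theta_j}v_j$ then has $\|L\|^2<\pi/2$. Since $LL^*=\sum_j\theta_j\Pi_j$, where $\Pi_j$ projects onto $V_j$, we obtain (3).

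Next let $T$ be the upper triangular matrix with
\[
T_{jj}=e^{i\theta_j},\qquad T_{jk}=2ic_jc_k\quad(j<k),\qquad c_j=\sqrt{\sin\theta_j},
\]
and let $\Lambda=\Re T$. Then $\Im T=\Im(T^T)=cc^T$. In orthonormal bases of the $U_j$, the form $\sum T_{kj}u_j^*u_k$ is block triangular with diagonal blocks $e^{i\theta_j}I$. Its imaginary part is nonnegative, and its real part is the form in (7). Lemma 3.1(ii) now contradicts (8). So again some $Q_G$ is positive definite. Let $X$ be the matrix of $\sum T_{jk}v_j^*Gv_k$ in $G$-orthonormal bases of the $V_j$. Its real part is $Q_G$, and its imaginary part is $\|G^{1/2}\sum_jc_jv_j\|^2$, which has rank at most $d$.
\end{proof}

\begin{thm}
Every $(m,n)$-realizable matrix has its spectrum in the open right half-plane and is $m$-admissible.
\end{thm}
\begin{proof}
We have $H(\A)=H(A)\oplus0\succeq0$. An eigenvector for an eigenvalue on the imaginary axis would have first component zero, and then its second component would lie in $\ker B=\{0\}$. This locates the spectrum.

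Let $\lambda$ be a real eigenvalue and $d=m-w_1(\lambda)$. In an orthonormal basis beginning with a basis of $\ran(\A-\lambda I)$,
\[
\A=\begin{pmatrix}M'&R\\0&\lambda I\end{pmatrix},
\]
where $M'$ has order $n+d$. The Jordan form of $M'$ is that of $\A$ with every block of $\lambda$ shortened by one. A vector $y=(y_1,y_2)\in\ker H(\A)$ satisfies $R^Ty_1+2\lambda y_2=0$. Hence $y\mapsto y_1$ is injective on this $n$-dimensional kernel, and $d\ge0$. For $y,z\in\ker H(\A)$,
\[
0=y^T\A z=y_1^TM'z_1+y_1^TRz_2+\lambda y_2^Tz_2=y_1^TM'z_1-\lambda y_2^Tz_2 .
\]
Thus the form $M'$ is symmetric on a subspace of codimension $d$.

After an orthogonal change of basis, $M'$ therefore agrees with a symmetric matrix in all but $d$ rows. By Lemma 2.2(ii), every second Weyr number of $M'$ is at most $d$. This is (C1).

It also follows that $\Im M'$ has at most $d$ positive eigenvalues. Suppose that $s>0$, and restrict $M'$ to its complex spectral subspace for the open upper half-plane. In an orthonormal basis adapted to the kernels of the powers of $M'-\mu I$, one eigenvalue after another, the restriction is a block upper triangular matrix $X_0$. Its diagonal blocks are $\mu_jI_{w_j}$, where $(\arg\mu_j,w_j)$ is the angle list. Since $X_0$ is a compression of $M'$, there is a matrix $C=(C_1,\dots,C_q)$ with $d$ rows such that $\Im X_0\preceq C^*C$. From $C_j^*C_j\succeq(\Im\mu_j)I$ we see that $V_j=\ran C_j$ has dimension $w_j$.

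Given a subspace $F\ne\{0\}$ of $\C^d$, put $U_j=\{u:C_ju\in F\}$. If all $U_j$ vanish, (6) is clear. Otherwise let $X$ be the compression of $X_0$ to $U_1\times\dots\times U_q$. It is block triangular with diagonal blocks $\mu_jI$ of orders $\dim(F\cap V_j)$. Its imaginary part has at most $\dim F$ positive eigenvalues, because $C$ maps this subspace into $F$. As a compression of $\A$, it satisfies the other assumptions of Lemma 3.1(i). That lemma gives (6), and Lemma 3.2 gives (C2).
\end{proof}

\section{Construction of saddle point matrices with a prescribed Jordan form}

We first take $m=n$, so that $M$ has $2(m-s)$ real eigenvalues. Lemma 4.1 treats the case in which no geometric multiplicity of a real eigenvalue exceeds $m-s$. Condition (C2) is then automatic. The reduction in its last step resembles those used for the Deligne--Simpson problem \cite{CB}. Lemmas 4.2--4.4 treat the remaining case.

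\begin{lem}
Let $M$ be an $m$-admissible matrix of order $2m$ with $w_1(\lambda)\le m-s$ for all real eigenvalues $\lambda$. Then $M$ is $(m,m)$-realizable.
\end{lem}
\begin{proof}
\emph{Step 1: an open set of realizable matrices.} Call a pair $(A,K)$ of real matrices of order $m$ \emph{good} if one real similarity makes $A$ positive definite and makes $K$ diagonal with distinct positive entries. Good pairs form an open set, because simple eigenvalues and their eigenvectors vary continuously. Call $M$ \emph{robust} if it is similar to
\[
C(A,K)=\begin{pmatrix}A&I\\-K&0\end{pmatrix}
\]
for a good pair. A robust matrix is realizable, since for diagonal $K$ the matrix $C(A,K)$ is similar to (1) with $B=K^{1/2}$.

If $Y\in\R^{2m\times m}$ and $(MY,Y)$ is nonsingular, then $M$ has the matrix $C(A,K)$ in this basis, where
\begin{equation}
M^2Y=MYA-YK. \tag{9}
\end{equation}
The pair $(A,K)$ depends continuously on $(M,Y)$. Hence robust matrices form an open set.

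Call a nonsingular $M$ \emph{balanced} if any two of its Weyr numbers, belonging to different pairs $(\mu,k)$, have sum at most $m$. For such $M$ and $\kappa>0$, each eigenspace $\ker(M^2-\tau M+\kappa I)$ of $T=M+\kappa M^{-1}$ has dimension at most $m$. By Lemma 2.3(i), $(TY,Y)$ is nonsingular for an open dense set of $Y$. By (9),
\[
TY=YA+M^{-1}Y(\kappa I-K),
\]
so $\kappa$ is not an eigenvalue of $K$ for these $Y$. Thus, for a robust and balanced matrix, a good pair can be chosen so that the spectrum of $K$ avoids any given finite set. It follows that
\begin{equation}
M_1\text{ robust and balanced},\ \ M_2\text{ robust}\quad\Longrightarrow\quad M_1\oplus M_2\text{ robust}. \tag{10}
\end{equation}

\emph{Step 2: a graph.} We build a loopless multigraph $\G$ with $m$ edges. It has a vertex of degree $w_k(\mu)$, labelled $\mu$, for each nonzero Weyr number of $M$. Join each nonreal vertex $(\mu,k)$ only to $(\bar\mu,k)$. List the real vertices consecutively, each repeated according to its degree, and join the $j$th entry to the $(j+m-s)$th for $1\le j\le m-s$. The hypothesis excludes loops.

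For a set $\G'$ of edges, let $M(\G')$ be a real matrix whose Weyr numbers at $\mu$ are the degrees in $\G'$ of the vertices labelled $\mu$, in decreasing order. Isolated vertices are discarded. A single edge gives the companion matrix of $z^2-az+\kappa$ with $a,\kappa>0$, which is robust. If $\G'$ is the disjoint union of $\G_1$ and $\G_2$, then Lemma 2.2(i) shows that $M(\G_1)\oplus M(\G_2)$ is a limit of matrices similar to $M(\G')$. So $M(\G')$ is robust whenever this direct sum is.

\emph{Step 3: balanced graphs give robust matrices.} We use induction on the number $m$ of edges. A nonempty balanced graph has $m\ge2$. For $m=2$ it consists of two disjoint edges, and its matrix is nonderogatory with characteristic polynomial
\[
(z^2-a_1z+\kappa_1)(z^2-a_2z+\kappa_2),\qquad a_i,\kappa_i>0 .
\]
By Lemma 2.2(i), it suffices to find one robust matrix with this polynomial. If $\kappa_1\ne\kappa_2$, take the direct sum of the two companion matrices. If $\kappa_1=\kappa_2=\kappa$, take $t>1$ close to $1$ and
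\[
K=\begin{pmatrix}\kappa t&0\\0&\kappa/t\end{pmatrix},\qquad
A=\begin{pmatrix}\frac{(a_1+a_2)t}{1+t}&b\\c&\frac{a_1+a_2}{1+t}\end{pmatrix},
\]
where $|b|=|c|$ and $bc$ is chosen so that $\det A=a_1a_2-\kappa(t+t^{-1}-2)>0$. Then $A$ is positive definite, whether $b=c$ or $b=-c$, and $\det(z^2I-zA+K)$ is the required polynomial.

Let $m\ge3$. Call a pair of vertices \emph{tight} if their degrees have sum $m$. Suppose first that any two tight pairs intersect. Then there are no tight pairs, or they have a common vertex, or they form a triangle. In a triangle all three degrees are $m/2$, so some edge joins two of its vertices. In each case some edge meets every tight pair, and deleting it leaves a balanced graph.

If there are two disjoint tight pairs, then there are only four vertices, all pairs are tight, and all degrees are $m/2$. The graph then contains two disjoint edges, and deleting them leaves a balanced graph. In all cases the induction hypothesis, (10) and Step 2 complete the step.

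\emph{Step 4: the general case.} Call a pair of vertices \emph{heavy} if the sum of their degrees exceeds the number of edges. The vertices of a heavy pair must be adjacent. Together with (C1), this shows that
\begin{equation}
\text{no vertex forms heavy pairs with two vertices that have the same label.} \tag{11}
\end{equation}
Let $\{u,v\}$ be heavy. By (11), any third vertex with the label of $v$ has smaller degree than $v$, and likewise for $u$. Deleting one edge $uv$ therefore removes two Jordan blocks of order one if the labels differ, and one block of order two if they agree. Hence $M$ is similar to the direct sum of the matrix of this edge and the matrix of the remaining graph.

The deletion creates no new heavy pair. Indeed, the degree sum of a pair meeting $\{u,v\}$ drops by at least one, and a pair disjoint from $\{u,v\}$ has degree sum at most $m-1$. Thus (11) persists, and we can repeat the deletion until the graph is balanced or empty. Direct sums of realizable matrices are realizable, so the lemma follows.
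\end{proof}

Let $\mathcal{Q}$ be the class of complex matrices $X$ with $\Re X\succeq0$, $\Im X\succeq0$ and $\Re X+\Im X\succ0$. Its members are nonsingular, and it is closed under compression. By simultaneous diagonalization, $X\in\mathcal{Q}$ is $*$-congruent to $\diag(e^{i\gamma_k})$ with $0\le\gamma_1\le\gamma_2\le\dots\le\pi/2$. We call the $\gamma_k$ the \emph{angles} of $X$. The Courant--Fischer theorem gives
\begin{equation}
\gamma_k=\min_{\dim U=k}\ \max_{0\ne x\in U}\arg(x^*Xx). \tag{12}
\end{equation}
We say that $X'$ \emph{dominates} $X$ if they have the same order and $\gamma_k(X')\ge\gamma_k(X)$ for all $k$.

\begin{lem}
Let $X\in\mathcal{Q}$ be block upper triangular, and let $X'\in\mathcal{Q}$ dominate $X$. Then $X'$ is $*$-congruent to a block upper triangular matrix whose diagonal blocks dominate the corresponding blocks of $X$.
\end{lem}
\begin{proof}
By induction on the trailing part, it suffices to treat two blocks. Let $D$ and $D'$ be the diagonal unitary normal forms of $X$ and $X'$. Then $\Re D'\preceq\Re D$ and $\Im D'\succeq\Im D$. Let $E$ be the subspace which corresponds to the first block of $X$ when $X$ is brought to the form $D$.

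Since $D$ is unitary, $\{y:y^*DE=0\}=DE^\perp$ and $(Dy)^*D(Dz)=y^*Dz$. Hence the diagonal blocks of $X$ are $*$-congruent to the compressions of $D$ to $E$ and $E^\perp$. In the same way, triangularizing $D'$ along $E$ gives blocks $*$-congruent to the compressions of $D'$ to $E$ and $E^\perp$. These dominate the former by (12).
\end{proof}

\begin{lem}
Let $M_c$ be a real matrix of order $2s$ whose eigenvalues are nonreal and lie in the open right half-plane. Suppose that its angle list fits in dimension $d\le s$, and put
\[
\Psi_0=I_{2(s-d)}\oplus\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix}.
\]
Then, for every saddle form $\Psi$ sufficiently close to $\Psi_0$, there is an SPD matrix $P$ such that $P\Psi$ is similar to $M_c$.
\end{lem}
\begin{proof}
The existence of $P$ is not affected by a congruence of $\Psi$. Order the angle list $(\theta_j,w_j)$, with $\theta_j=\arg\mu_j$, so that the entries of each eigenvalue are consecutive and have nonincreasing $w_j$.

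\emph{Step 1: the diagonal blocks.} Since (3) is strict, the list still fits when each $\theta_j$ is slightly increased. Let $X$ be given by Lemma 3.2 for the increased list. At most $d$ of its angles are nonzero, so $I_{s-d}\oplus iI_d$ dominates $X$. By Lemma 4.2, $I_{s-d}\oplus iI_d$ has a triangular form whose $j$th diagonal block has order $w_j$ and has all its angles greater than $\theta_j$.

Now identify $\C^s$ with $\R^{2s}$ and take real parts of the sesquilinear forms. Then $e^{i\gamma}$ becomes a plane rotation through $\gamma$, and $I_{s-d}\oplus iI_d$ becomes a matrix congruent to $\Psi_0$. Thus $\Psi_0$ has a real triangular form whose diagonal blocks $\Psi_{jj}$ have orders $2w_j$ and satisfy
\begin{equation}
S(\Psi_{jj})\text{ is nonsingular},\qquad \rho\bigl(S(\Psi_{jj})^{-1}H(\Psi_{jj})\bigr)<\cot\theta_j. \tag{13}
\end{equation}
These conditions are open. So we may assume that the saddle form $\Psi$ is itself block upper triangular and satisfies (13).

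\emph{Step 2: the superdiagonal blocks.} We arrange that $\Psi_{j,j+1}$ is injective whenever $\mu_j=\mu_{j+1}$. Let $W$ be the principal submatrix formed by the blocks $j$ and $j+1$, which is a saddle form. Let $E$ be the subspace of its first block. Injectivity means that no $y\ne0$ is orthogonal to both $WE$ and $W^TE$. Equivalently, $E+TE$ is the whole space, where $T=W^{-1}W^T$.

The eigenspaces $\ker(W^T-\tau W)$ of $T$ have dimension at most $\dim E=2w_j$. For $\tau\ne\pm1$, transposition shows that $\tau$ and $1/\tau$ have the same geometric multiplicity, which is therefore at most $w_j+w_{j+1}$. For $\tau=-1$, the eigenspace is $\ker H(W)$. The nonsingular form $W$ vanishes on it, and the same bound follows. For $\tau=1$, the eigenspace is $\ker S(W)$. This meets $E$ trivially by (13), so its dimension is at most $2w_{j+1}$.

By Lemma 2.3(i), an arbitrarily small change of $E$ gives injectivity. We make these changes one after another, each small enough to preserve (13) and the injectivity already obtained.

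\emph{Step 3: the eigenvalues.} Each $\Psi_{jj}$ is congruent to a direct sum of $2\times2$ saddle forms. This is a case of Williamson's normal form \cite{Wil}, and can be seen as follows. Write $\Psi_{jj}=H+S$. If $H\succ0$, then $S^{-1}H$ has nonzero imaginary eigenvalues, and so it has an invariant real plane. If $0\ne y\in\ker H$, then $Sy$ is orthogonal to $\ker H$. Hence $Hx=Sy$ for some $x$, and $x,y$ span an invariant plane. In both cases the plane contains an $x$ with $x^TS(S^{-1}Hx)=x^THx>0$, so $S$ is nonsingular on it. Its $S$-orthogonal complement is also $H$-orthogonal to it, and induction applies.

We may thus assume that $\Psi_{jj}$ is a direct sum of blocks
\[
\Gamma=\begin{pmatrix}a&1\\-1&b\end{pmatrix},\qquad a>0,\quad b\in\{0,a\},\quad ab<\cot^2\theta_j .
\]
For an SPD matrix $P_\Gamma=(p_{kl})$, the product $P_\Gamma\Gamma$ has the eigenvalues $\mu_j,\bar\mu_j$ exactly when
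\[
(1+ab)\det P_\Gamma=|\mu_j|^2,\qquad ap_{11}+bp_{22}=2\Re\mu_j .
\]
If $b=0$, the solutions are parametrized by $p_{12}\in\R$. If $b=a$, the inequality $a^2<\cot^2\theta_j$ says that the prescribed trace and determinant satisfy $(\tr P_\Gamma)^2>4\det P_\Gamma$. The solutions are then the rotations of one nonscalar SPD matrix. In both cases $P_\Gamma$ depends analytically and nonconstantly on one real parameter.

Let $P$ be the direct sum of all the $P_\Gamma$, with independent parameters. Then $P\Psi$ is block upper triangular. Its $j$th diagonal block is semisimple, with eigenvalues $\mu_j$ and $\bar\mu_j$, each of multiplicity $w_j$.

\emph{Step 4: the Jordan chains.} Let $\mu_j=\mu_{j+1}=\mu$. Since $\ran(P_\Gamma\Gamma-\mu I)=P_\Gamma\ker(\Gamma P_\Gamma-\bar\mu I)$, condition (4) for $P\Psi$ says that the following lines in $\C^{2w_j}$ are independent:
\[
\ker(\Gamma P_\Gamma-\bar\mu I)\quad(\Gamma\text{ in }\Psi_{jj}),\qquad
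\Psi_{j,j+1}\ker(P_\Gamma\Gamma-\mu I)\quad(\Gamma\text{ in }\Psi_{j+1,j+1}).
\]
Each line is controlled by its own parameter. A real $2\times2$ matrix with a given nonreal eigenvalue is determined by the corresponding eigenline, so the possible positions of each line span a plane. The planes of the first family are independent. So are those of the second, by Step 2. Any $k$ planes of the first family and $l$ of the second therefore span at least $2\max(k,l)\ge k+l$ dimensions.

By Lemma 2.2(iii), condition (4) for this $j$ holds for some values of the parameters. By analyticity it holds on an open dense set. We can thus satisfy it for all $j$ at once, and Lemma 2.3(ii) shows that $P\Psi$ is similar to $M_c$.
\end{proof}

\begin{lem}
Let $M$ be an $m$-admissible matrix of order $2m$ with a real eigenvalue $\lambda$ such that $w_1(\lambda)>m-s$. Then $M$ is $(m,m)$-realizable.
\end{lem}
\begin{proof}
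Put $g=w_1(\lambda)$ and $d=m-g$. By (C1) and (C2), we have $1\le d<s$. List the nonzero Weyr numbers of the real eigenvalues, except $w_1(\lambda)$, as $v_1,\dots,v_p$, with eigenvalues $\mu_1,\dots,\mu_p$. The numbers of each eigenvalue are listed consecutively in their natural order, and those of $\lambda$ come first. Their sum is $2m-2s-g=g-2(s-d)$. By (C1),
\begin{equation}
\mu_j=\mu_{j+1}\quad\Longrightarrow\quad v_{j+1}\le\min(v_j,d). \tag{14}
\end{equation}

For $\varepsilon>0$, define
\[
\Phi'=I_g\oplus\begin{pmatrix}\varepsilon I_d&I_d\\-I_d&0\end{pmatrix},\qquad
\Phi=\begin{pmatrix}I_g&2N\\0&\Phi'\end{pmatrix},\qquad N=(I_g,\,0)\in\R^{g\times(g+2d)} .
\]
Up to a permutation, $\Phi$ is the direct sum of $g$ copies of $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $d$ copies of $\left(\begin{smallmatrix}\varepsilon&1\\-1&0\end{smallmatrix}\right)$. So it is a saddle form of defect $m$.

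Partition the columns of $I_{g+2d}$ into groups $X_1^0,\dots,X_{p+1}^0$ of sizes $v_1,\dots,v_p,2s$. For $j\le p$, let $\Xi_j$ have $v_j$ columns. For $k\le\min(v_j,d)$, its $k$th column is $e_{g+k}$ if $j$ is odd and $e_{g+d+k}$ if $j$ is even. Its other columns are zero. Put $\Xi_{p+1}=0$, and define successively
\[
X_j=X_j^0+\varepsilon\Xi_j+\sum_{k<j}X_k^0C_{kj},\qquad X_j^T\Phi'X_l=0\quad(l<j).
\]
The second relation is a linear system for the $C_{kj}$, with matrix $I+O(\varepsilon)$ and right-hand side $O(\varepsilon)$. For small $\varepsilon$ we therefore obtain $X=(X_1,\dots,X_{p+1})=I+O(\varepsilon)$. The saddle form
\[
\widehat\Phi=\begin{pmatrix}I_g&2NX\\0&X^T\Phi'X\end{pmatrix}
\]
is congruent to $\Phi$ and is block upper triangular.

The matrix $S=S(\Phi')$ annihilates $X_1^0,\dots,X_p^0$, so $X_j^TSX_l=\varepsilon^2\Xi_j^TS\Xi_l$ for $j,l\le p$. This vanishes for $j=l$. Hence the diagonal blocks $D_j=X_j^T\Phi'X_j=I+O(\varepsilon)$, $j\le p$, are SPD. For $j<p$, the superdiagonal block
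\[
X_j^T\Phi'X_{j+1}=2\varepsilon^2\,\Xi_j^TS\,\Xi_{j+1}
\]
has rank $\min(v_j,v_{j+1},d)$. By (14), it is injective when $\mu_j=\mu_{j+1}$. If $p\ge1$, the block $2NX_1$ is injective as well.

The last diagonal block $\Psi$ is a saddle form and equals $\Psi_0+O(\varepsilon)$. For small $\varepsilon$, Lemma 4.3 provides an SPD matrix $P_c$ such that $P_c\Psi$ has the nonreal Jordan blocks of $M$. Put
\[
P=\diag(\lambda I_g,\ \mu_1D_1^{-1},\dots,\mu_pD_p^{-1},\ P_c).
\]
By Lemma 2.3(ii), $P\widehat\Phi$ is similar to $M$. Lemma 2.1(i) completes the proof.
\end{proof}

\begin{thm}
Let $0\le n\le m$. A real matrix $M$ of order $m+n$ is similar to a real saddle point matrix (1) with $A$ positive definite and $\rank B=n$ if and only if its spectrum lies in the open right half-plane and (C1), (C2) hold at each of its real eigenvalues.
\end{thm}
\begin{proof}
Necessity is Theorem 3.1. For $m=n$, sufficiency follows from Lemmas 4.1 and 4.4.

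Let $m>n$, and let $\widetilde M=M\oplus D$, where $D$ is diagonal with $m-n$ distinct positive entries outside the spectrum of $M$. The conditions at the old eigenvalues remain true. At a new eigenvalue we have $d=m-1$. Since $m+n\le2m-1$, all second Weyr numbers and the number $s$ are at most $m-1$, so (C1) and (C2) hold there too.

Hence $\widetilde M$ is similar to a saddle form of order $2m$ and defect $m$. Restrict this matrix, in an orthonormal basis, to the invariant subspace that corresponds to $M$. This subspace has codimension $m-n$, so the restriction is a saddle form of defect at least $n$. It is similar to $M$, and Lemma 2.1 shows that $M$ is $(m,n)$-realizable.
\end{proof}

We next determine which of these Jordan forms occur with a symmetric (1,1) block. The necessity part is the classical argument with sign characteristics \cite{GLR}.

\begin{thm}
Let $0\le n\le m$, and let $M$ be a real matrix of order $m+n$ with spectrum in the open right half-plane. For $\lambda>0$, let $o(\lambda)$ be the number of its Jordan blocks of odd order at $\lambda$, and put $o(0)=m-n$. Then $M$ is $(m,n)$-realizable with a symmetric $A$ if and only if
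\begin{equation}
o(\lambda)\le\sum_{\mu\ge0,\ \mu\ne\lambda}o(\mu)\qquad\text{for all }\lambda\ge0. \tag{15}
\end{equation}
\end{thm}
\begin{proof}
For a nonsingular matrix (1), put $L(z)=z^2I-zA+BB^T$. Block elimination shows that $zI-\A$ and $L(z)$ have the same elementary divisors at all $z\ne0$, and that $\det L(z)=z^{m-n}\det(zI-\A)$. Also $\dim\ker L(0)=m-n$. So $L$ has the elementary divisors of $\A\oplus0_{m-n}$.

Let $A$ be symmetric. By Rellich's theorem, the eigenvalues of $L(x)$ can be taken to be analytic functions of $x\in\R$, and the orders of their zeros are the degrees of the elementary divisors \cite{GLR}. Each of these functions is positive for large $|x|$, so it has an even number of zeros of odd order. The odd blocks can therefore be matched in pairs with different eigenvalues. This gives (15).

Conversely, $\sum o(\mu)$ is even, so (15) allows such a matching for $M\oplus0_{m-n}$. It suffices to realize each matched pair, each even real block and each pair of conjugate blocks by a real symmetric quadratic $z^2I-zA+K$ with $A\succ0$ and $K\succeq0$. The direct sum then has $\rank K=n$, and we factor $K=BB^T$.

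Consider first a matched pair with eigenvalues $\lambda\ne\mu$, or an even block with eigenvalue $\lambda=\mu$. Its characteristic polynomial is $q(z)\prod_{j<k}(z-\zeta_j)^2$ for some $k$, where $q(z)=(z-\lambda)(z-\mu)$ and each $\zeta_j\in\{\lambda,\mu\}$ is positive. Let $W(z)$ be the $(k-1)\times k$ bidiagonal matrix with diagonal entries $z-\zeta_j$ and superdiagonal entries $\varepsilon$. Put
\[
L(z)=W(z)^TW(z)+q(z)e_ke_k^T .
\]
This quadratic is monic, has the required determinant, and has rank $k-1$ at the zeros of $q$. Moreover $K=L(0)\succeq0$, and $A\succ0$ for small $\varepsilon>0$.

For conjugate blocks of order $k$ at $\mu$ and $\bar\mu$, let $q(z)=(z-\mu)(z-\bar\mu)$. Let $X=UJU^*$, where $J$ is the nilpotent Jordan block of order $k$, $U=(I+iF)/\sqrt2$, and $F$ is the reversal matrix. Then $U$ is unitary and $X^T=X$. The quadratic
\[
L(z)=q(z)I+\varepsilon(z-\bar\mu)^2X+\varepsilon(z-\mu)^2X^*
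\]
has real symmetric coefficients. It is unitarily similar to a tridiagonal matrix with diagonal entries $q$, in which opposite off-diagonal entries have product $\varepsilon^2q^2$. For small $\varepsilon>0$, its determinant is therefore a nonzero constant multiple of $q^k$, and $L(\mu)$ has rank $k-1$. Its coefficients are close to those of $q(z)I$. A real congruence makes it monic, with $A\succ0$ and $K\succ0$.
\end{proof}

\begin{cor}
Let $M$ be a real matrix of order $2m$ with spectrum in the open right half-plane. Then $-M$ is similar to the first-order matrix of a real system
\[
M_0\ddot x+(D+G)\dot x+Kx=0,\qquad M_0,D,K\text{ SPD},\quad G^T=-G,
\]
if and only if $M$ is $m$-admissible. One can take $G=0$ if and only if (15) holds with $o(0)=0$.
\end{cor}
\begin{proof}
A congruence gives $M_0=I$. Write $K=BB^T$ with $B$ square. In the variables $(\dot x,B^Tx)$, the first-order matrix is $-\A$ with $A=D+G$. Apply Theorems 4.1 and 4.2.
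\end{proof}

\section{Jordan structure of the MGSSP preconditioned matrix}

The function $\varphi(z)=z/(1+2z)$ maps the open right half-plane conformally onto the disc $\mathcal{D}=\{z:|z-\frac14|<\frac14\}$, and it preserves the sign of the imaginary part. For $\mu\in\mathcal{D}$, put
\[
\vartheta(\mu)=\arg\frac{\mu}{1-2\mu}.
\]
The following theorem covers nonsingular problems ($r=n$) and singular problems ($r<n$).

\begin{thm}
Fix $0\le r\le n\le m$, $\alpha\ge0$ and $\beta>0$. Let $A$ range over the real positive definite matrices of order $m$, and $B$ over the real $m\times n$ matrices of rank $r$. Up to similarity, the matrices $\PP^{-1}\A$ are exactly the following.

(i) If $\alpha>0$, they are the matrices $T\oplus0_{n-r}$, where $T$ is real of order $m+r$, has its spectrum in $\mathcal{D}$, and satisfies (C1) and (C2) at each real eigenvalue, with $\arg\mu$ replaced by $\vartheta(\mu)$.

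(ii) If $\alpha=0$, they are the matrices $\frac12I_m\oplus T\oplus0_{n-r}$, where $T$ is any real matrix of order $r$ with spectrum in $\mathcal{D}$. Moreover, $A$ and $B$ can be chosen so that the restriction of $\PP^{-1}\A$ to an invariant subspace has the matrix $T$ in an orthonormal basis.
\end{thm}
\begin{proof}
An orthogonal change of the second variable splits off the block $0_{n-r}$, as in \cite[Section 4]{HWXC}. So we may assume that $r=n$.

(i) Let $\Omega=\diag(\alpha I,\beta I)$, so that $\PP=\Omega+2\A$. Then $\PP^{-1}\A$ is similar to $\varphi(\Omega^{-1/2}\A\Omega^{-1/2})$. The matrix $\Omega^{-1/2}\A\Omega^{-1/2}$ ranges over all nonsingular matrices (1), and $\varphi$ preserves the orders of Jordan blocks. Apply Theorem 4.1.

(ii) We have $\PP^{-1}\A=\frac12I$ on the vectors $(x,0)$. The vectors $\xi(y)=(-A^{-1}By,y)$ form a complementary subspace. With the positive definite matrix $\Sigma=B^TA^{-1}B$, we have $\A\xi(y)=(0,\Sigma y)$ and $\PP\xi(y)=(0,(\beta I+2\Sigma)y)$. Hence
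\[
\PP^{-1}\A\,\xi(y)=\xi\bigl(\varphi(\Sigma/\beta)y\bigr),
\]
which gives the stated form.

Conversely, let $T$ be given. By Lyapunov's theorem there is a real $R$ for which $\Sigma=\beta R^{-1}\varphi^{-1}(T)R$ is positive definite. Scale $R$ so that $R^TR\succ I$, and put
\[
X=(R^TR-I)^{1/2},\qquad A=X^{-1}\Sigma^TX^{-1}\oplus I_{m-n},\qquad B=A\begin{pmatrix}X\\0\end{pmatrix}.
\]
Then $B^TA^{-1}B=\Sigma$ and $\|\xi(y)\|_2=\|Ry\|_2$. In the orthonormal coordinates $Ry$, the restriction has the matrix $T$.
\end{proof}

\begin{cor}
Let $\alpha,\beta>0$ and $\rank B=n$.

(i) Let $\mu_1,\dots,\mu_{m+n}$ be the eigenvalues of $\PP^{-1}\A$. If they are not all real, and some real eigenvalue has $g$ linearly independent eigenvectors, then
\begin{equation}
g+\frac1\pi\sum_{j=1}^{m+n}|\vartheta(\mu_j)|<m. \tag{16}
\end{equation}
If every nonreal eigenvalue has a single Jordan block, then (16) with $g=w_1(\lambda)$ is equivalent to (C2) at $\lambda$.

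(ii) Every real monic polynomial of degree $m+n$ with zeros in $\mathcal{D}$ is the minimal polynomial of some $\PP^{-1}\A$. In particular, the maximal number of linearly independent eigenvectors takes every value from $1$ to $m+n$.
\end{cor}
\begin{proof}
(i) Taking the trace in (3) gives (16). If all $w_j$ equal $1$, choose the lines $V_j$ in general position. A proper subspace $F\ne\{0\}$ then contains at most $\dim F$ of them, so (6) reduces to the case $F=\C^d$.

(ii) Let $T$ be nonderogatory. At a real eigenvalue we have $d=m-1\ge s$, so (C2) holds. Condition (C1) holds for $m\ge2$ because all Weyr numbers are at most $1$, and for $m=1$ because the order is at most $2$. Apply Theorem 5.1.
\end{proof}

\begin{rem}
By Corollary 5.1(ii), the number $i\le m$ in \cite[Theorem 5.2]{HWXC} cannot be read as the total number of independent eigenvectors. For $\alpha=0$, Theorem 5.1(ii) also transfers the theorem of \cite{GPS} to this class. Prescribe $r$ eigenvalues in $\mathcal{D}$, closed under conjugation, and numbers $f_0\ge\dots\ge f_{r-1}>f_r=0$. The construction in \cite{GPS} gives a real matrix $T$ with these eigenvalues and a real vector for which GMRES has the residual norms $f_k$. Hence these are the Euclidean norms of the preconditioned residuals of left-preconditioned GMRES for some problem (1).
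\end{rem}

\begin{rem}
Since (3) is an open condition, the subspaces in (6) may be taken in general position. For fixed $d$ and $w_j$, condition (C2) is thus a finite system of linear inequalities in the angles, whose coefficients are given by Schubert calculus \cite{Kly,KT}. Every list with $1\le d<s$ arises in our problem: take $m=n=2s-d$ and one semisimple real eigenvalue of multiplicity $2(s-d)$. For equal angles $\theta$, the list fits for all $\theta<d\pi/(2s)$ exactly when there are projectors of ranks $w_j$ whose sum is a multiple of $I$. This is the existence problem for tight fusion frames, which is governed by Littlewood--Richardson coefficients \cite{BLR}.
\end{rem}

\section{Examples}

We illustrate the conditions by three examples with $m=n$, all of them exact consequences of Section 4. They are stated for $\A$, and the map $\varphi$ carries them to $\PP^{-1}\A$ for any $\alpha,\beta>0$.

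\begin{exa}
Let $M$ have a single eigenvalue $\lambda>0$. Then $M$ is realizable exactly when $w_1(\lambda)+w_3(\lambda)\le m$. It is realizable with a symmetric $A$ exactly when all its blocks have even order. For $m=3$, the possible lists of block orders are $(6)$, $(5,1)$, $(4,2)$ and $(2,2,2)$, and only $(5,1)$ requires a nonsymmetric $A$. The list $(3,3)$ never occurs.
\end{exa}

\begin{exa}
Let $m=3$. Suppose that $M$ is diagonalizable, with a double positive eigenvalue and two distinct conjugate pairs with arguments $\pm\theta_1$ and $\pm\theta_2$. Then $d=1$, so $M$ is realizable exactly when $\theta_1+\theta_2<\pi/2$. Thus there is a diagonalizable $\A$ with the eigenvalues $1,1,2\pm i,3\pm i$, but none with the eigenvalues $1,1,1\pm2i,1\pm3i$. The second spectrum does occur if the eigenvalue $1$ is defective.
\end{exa}

\begin{exa}
The trace of (3) does not decide realizability in general. Let $M$ be diagonalizable with a double positive eigenvalue and with every nonreal eigenvalue double.

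For $m=5$ there are two conjugate pairs and $d=3$. Two planes in $\C^3$ share a line, so the exact condition is $\theta_1+\theta_2<\pi/2$. The trace gives only $\theta_1+\theta_2<3\pi/4$.

For $m=7$, take three conjugate pairs with a common argument $\theta$, so that $d=5$. Three planes in $\C^5$ are dependent, so some plane $F$ meets all three nontrivially. Then (6) forces $\theta<\pi/3$. This is also sufficient. Indeed, write $\C^5=\C^2\oplus\C^3$, take three lines at angles $\pi/3$ in $\R^2$, and add one coordinate axis of $\C^3$ to each. The sum of the three projectors has norm $3/2$. Here the trace gives only $\theta<5\pi/12$.
\end{exa}

\section{Conclusions}

We have determined the Jordan forms of all real saddle point matrices with a positive definite (1,1) block and a zero (2,2) block, and those of their MGSSP preconditioned matrices. For nonsingular problems and positive shifts, the characteristic polynomial of the preconditioned matrix can be any real monic polynomial of degree $m+n$ with zeros in $\mathcal{D}$. The eigenvectors are not free: the geometric multiplicities and the positions of the eigenvalues restrict one another through (C1) and (C2).

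Complex matrices and nonzero (2,2) blocks have not been treated. We have also not determined, for $\alpha>0$, which GMRES convergence curves can accompany a given Jordan form.

\end{document}
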